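\documentclass[11pt, numbers=endperiod, abstract=true]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Act}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\NEP}{NEP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{A Direct Proof of the Vertex Criterion for KKT Reformulations of Single Leader Multi-Follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chaipunya, Thirumulanathan and Dutta proved that, under convexity, Slater's condition and the constant rank constraint qualification, a feasible point of a single leader multi-follower game is a local solution whenever it is a local solution of the KKT reformulation at every vertex multiplier. We give a short direct proof. Finitely many explicit continuous formulas supply a multiplier at every nearby feasible point, and at the reference point each formula returns either a vertex or a vector that is not a multiplier. The theorem follows by intersecting finitely many neighborhoods. The proof needs no sequences, no compactness and no semicontinuity theorem for multiplier sets. Together with a theorem of Janin, it also shows that Slater's condition is redundant and that the followers may share constraints.

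\medskip
\noindent\textbf{Keywords:} Multi-follower game; KKT reformulation; Constant rank; Vertex multiplier
\end{abstract}

\section{Introduction}

We study a game in which a leader chooses $x\in X\subset\R^{m_0}$ and $n$ followers respond with $y=(y^1,\dots,y^n)$, where $y^i\in\R^{m_i}$. Given $x$ and the actions $y^{-i}$ of the other followers, follower $i$ solves
\begin{equation}\label{eq:follower}
  \min_{y^i}\ f^i(x,y^i,y^{-i})
  \quad\text{s.t.}\quad g^i_j(x,y^i)\le 0\quad(j=1,\dots,p_i).
\end{equation}
Let $\NEP(x)$ be the set of Nash equilibria of these problems, and write $z=(x,y)$. The optimistic \emph{single leader multi-follower game} (SLMFG) with leader's objective $F$ is
\begin{equation}\label{eq:SLMFG}
  \min_{z}\ F(z)\quad\text{s.t.}\quad x\in X,\quad y\in\NEP(x).
\end{equation}
Throughout, $f^i$ and $g^i_j$ are convex and differentiable in $y^i$, and the maps $g^i_j$, $\nabla_{y^i}g^i_j$ and $\nabla_{y^i}f^i$ are continuous in $z$. Nothing is assumed about $F$ or $X$. This is the setting of \cite{CTD}. The continuity of $g^i_j$ in $x$ is used there tacitly, and Example~\ref{ex:cont} shows that it is needed.

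We write the followers' KKT conditions as one system. Let $g(z)\in\R^p$, with $p=\sum_i p_i$, list all the constraint values, and let $b(z)$ stack the vectors $-\nabla_{y^i}f^i(z)$. Let $A(z)$ be the block diagonal matrix whose $i$th block has the columns $\nabla_{y^i}g^i_j(x,y^i)$, $j=1,\dots,p_i$. The product of the followers' multiplier sets is the polyhedron
\begin{equation}\label{eq:Lambda}
  \Lambda(z):=\{\lambda\in\R^p \mid A(z)\lambda=b(z),\ \lambda\ge0,\ g(z)\le0,\ \lambda_jg_j(z)=0\ \ \forall j\},
\end{equation}
and the \emph{KKT reformulation} of \eqref{eq:SLMFG} is the mathematical program with complementarity constraints (MPCC)
\begin{equation}\label{eq:MPCC}
  \min_{z,\lambda}\ F(z)\quad\text{s.t.}\quad x\in X,\quad \lambda\in\Lambda(z).
\end{equation}
\emph{Slater's condition} holds at $x$ if $g(x,\hat y)<0$ for some $\hat y$. The only outside result needed for the main theorem is the KKT theorem of convex programming, applied to each follower.

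\begin{theorem}[{KKT theorem, see \cite[Section 28]{Rockafellar}}]\label{thm:KKT}
If $\Lambda(x,y)\neq\emptyset$, then $y\in\NEP(x)$. The converse holds when Slater's condition holds at $x$.
\end{theorem}

A local solution $(\bar z,\lambda)$ of \eqref{eq:MPCC} need not give a local solution $\bar z$ of \eqref{eq:SLMFG}. For one follower, Dempe and Dutta \cite{DD} gave two sufficient conditions under Slater's condition: local optimality in \eqref{eq:MPCC} for all $\lambda\in\Lambda(\bar z)$, or, under a constant rank assumption, only for the vertices of $\Lambda(\bar z)$. Chaipunya, Thirumulanathan and Dutta \cite[Theorems 2.5 and 2.8]{CTD} proved both for several followers. The arguments take a sequence of feasible points converging to $\bar z$ and extract a convergent sequence of multipliers by Robinson's upper semicontinuity theorem \cite{Robinson}. Benko and Mehlitz \cite{BM} give an abstract form of this step in terms of inner semicompactness. For the vertex criterion one must show in addition that the limit is a vertex. In \cite{CTD} this is done by fixing the active set, the rank and a simplex basis along subsequences.

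Our aim is to prove the vertex criterion (Theorem~\ref{thm:main}) without either of these two steps. We write down finitely many continuous candidates for a multiplier in advance, and pull the local optimality in \eqref{eq:MPCC} back along each of them. The ingredients are classical. Passing to a multiplier with linearly independent gradients is Carath\'eodory's argument. Its combination with constant rank is standard: Ralph and Dempe \cite{RD} index the smooth pieces of a solution map by independent sets of active gradients, under second-order assumptions, and Luo, Pang and Ralph \cite[Section 1.3]{LPR} obtain bounded sequences of multipliers from constant rank. Our contribution is the observation that the explicit formula for these multipliers makes the extraction of limits unnecessary.

Section~\ref{sec:main} proves both criteria, independently of each other, and then removes Slater's condition from the vertex criterion. Section~\ref{sec:shared} treats shared constraints.

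\section{Local solutions of the optimistic SLMFG and its KKT reformulation}\label{sec:main}

Fix a feasible point $\bar z=(\bar x,\bar y)$ of \eqref{eq:SLMFG}. By Theorem~\ref{thm:KKT}, feasible points of \eqref{eq:MPCC} project to feasible points of \eqref{eq:SLMFG}. So if $\bar z$ is a local solution of \eqref{eq:SLMFG}, then $(\bar z,\lambda)$ is a local solution of \eqref{eq:MPCC} for every $\lambda\in\Lambda(\bar z)$.

For the other direction, call a pair $(z,\lambda)$ \emph{improving} if it is feasible for \eqref{eq:MPCC} and $F(z)<F(\bar z)$. We use two immediate facts.

\begin{lemma}\label{lem:easy}
\textup{(a)} If Slater's condition holds at $\bar x$, then $\Lambda(z)\ne\emptyset$ for every feasible point $z$ of \eqref{eq:SLMFG} near $\bar z$.

\textup{(b)} If $\lambda\notin\Lambda(\bar z)$, or if $(\bar z,\lambda)$ is a local solution of \eqref{eq:MPCC}, then some neighborhood of $(\bar z,\lambda)$ contains no improving pair.
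\end{lemma}

\begin{proof}
(a) The inequality $g(x,\hat y)<0$ persists for $x$ near $\bar x$, so Theorem~\ref{thm:KKT} applies.
(b) In the first case a condition in \eqref{eq:Lambda} fails at $(\bar z,\lambda)$, and by continuity it fails nearby. The second case is the definition of a local solution.
\end{proof}

We begin with the criterion that tests every multiplier. It is not used afterwards.

\begin{theorem}[{\cite[Theorem 2.5]{CTD}}]\label{thm:all}
Assume Slater's condition at $\bar x$. If $(\bar z,\lambda)$ is a local solution of the MPCC \eqref{eq:MPCC} for every $\lambda\in\Lambda(\bar z)$, then $\bar z$ is a local solution of the SLMFG \eqref{eq:SLMFG}.
\end{theorem}

\begin{proof}
Choose $\hat y$ and $\delta>0$ with $g_j(x,\hat y)\le-\delta$ for all $j$ and all $x$ near $\bar x$. For $z$ near $\bar z$ and $\lambda\in\Lambda(z)$, convexity gives
\[
  -\delta\|\lambda\|_1\ \ge\ \langle\lambda,g(x,\hat y)\rangle
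  \ \ge\ \langle\lambda,\,g(z)+A(z)^{\top}(\hat y-y)\rangle
  \ =\ \langle b(z),\hat y-y\rangle .
\]
Hence, for $z$ near $\bar z$, the sets $\Lambda(z)$ lie in one compact set $K$. By Lemma~\ref{lem:easy}(b), the compact set $\{\bar z\}\times K$ lies in an open set without improving pairs. This open set contains $V\times K$ for some neighborhood $V$ of $\bar z$. By Lemma~\ref{lem:easy}(a), every feasible $z$ near $\bar z$ has a multiplier, and so $F(z)\ge F(\bar z)$.
\end{proof}

To test only the vertices, that is, the extreme points of $\Lambda(\bar z)$, one needs a further assumption \cite[Example 2.9]{CTD}.

\begin{definition}\label{def:CRCQ}
The \emph{constant rank constraint qualification} (CRCQ) holds at $\bar z$ if, for each follower $i$ and each set $J$ of that follower's constraints active at $\bar z$, the family $(\nabla_{y^i}g^i_j)_{j\in J}$ has constant rank on a neighborhood of $\bar z$.
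\end{definition}

Write $\Act(z):=\{j\mid g_j(z)=0\}$ and $\supp\lambda:=\{j\mid\lambda_j\ne0\}$, and let $A_I(z)$ consist of the columns of $A(z)$ indexed by $I$. The rank of a block diagonal matrix is the sum of the ranks of its blocks. Thus the CRCQ gives, for $z$ near $\bar z$,
\begin{equation}\label{eq:rank}
  \rank A_I(z)=\rank A_I(\bar z)\qquad\text{for all } I\subset\Act(\bar z).
\end{equation}
We now prove the main theorem.

\begin{theorem}[{\cite[Theorem 2.8]{CTD}}]\label{thm:main}
Assume Slater's condition at $\bar x$ and the CRCQ at $\bar z$. If $(\bar z,\lambda)$ is a local solution of the MPCC \eqref{eq:MPCC} for every vertex $\lambda$ of $\Lambda(\bar z)$, then $\bar z$ is a local solution of the SLMFG \eqref{eq:SLMFG}.
\end{theorem}

\begin{proof}
Let $\B$ be the family of sets $I\subset\{1,\dots,p\}$ for which $A_I(\bar z)$ has linearly independent columns. For $I\in\B$, let $\mu^I(z)\in\R^p$ be zero outside $I$ and equal to
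\[
  \bigl(A_I(z)^{\top}A_I(z)\bigr)^{-1}A_I(z)^{\top}b(z)
\]
on $I$, with $\mu^{\emptyset}:=0$. Near $\bar z$, this map is defined and continuous, and
\begin{equation}\label{eq:unique}
  A(z)\lambda=b(z),\quad \supp\lambda\subset I
  \qquad\Longrightarrow\qquad \lambda=\mu^I(z).
\end{equation}

\emph{Step 1: for $z$ near $\bar z$, none of the pairs $(z,\mu^I(z))$, $I\in\B$, is improving.}
If $\mu^I(\bar z)$ belongs to $\Lambda(\bar z)$, then it is a vertex. Indeed, two elements of $\Lambda(\bar z)$ with midpoint $\mu^I(\bar z)$ are nonnegative, so they vanish outside $I$, and they coincide by \eqref{eq:unique}. Thus Lemma~\ref{lem:easy}(b) applies to $\mu^I(\bar z)$ whether or not it belongs to $\Lambda(\bar z)$. The claim follows because $\mu^I$ is continuous and $\B$ is finite.

\emph{Step 2: for every feasible $z$ near $\bar z$, some $\mu^I(z)$, $I\in\B$, belongs to $\Lambda(z)$.}
By Lemma~\ref{lem:easy}(a) we can choose $\lambda\in\Lambda(z)$ with minimal support $I$. Then $A_I(z)$ has independent columns. Otherwise $A(z)d=0$ for some $d$ that is supported in $I$ and has a positive entry, and $\lambda-td$ with $t=\min_{d_j>0}\lambda_j/d_j$ is an element of $\Lambda(z)$ with smaller support. By complementarity and the continuity of $g$, we have $I\subset\Act(z)\subset\Act(\bar z)$. Hence $I\in\B$ by \eqref{eq:rank}, and $\lambda=\mu^I(z)$ by \eqref{eq:unique}.

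For a feasible $z$ near $\bar z$, Step 2 gives a pair $(z,\mu^I(z))$ that is feasible for \eqref{eq:MPCC}. By Step 1 it is not improving, so $F(z)\ge F(\bar z)$.
\end{proof}

This proof uses Slater's condition only for the existence of multipliers, and never to bound the multiplier sets. Existence also follows from Janin's theorem \cite{Janin} (see also \cite{AS}), which states the following. Consider a local minimizer of a $C^1$ function under finitely many $C^1$ inequality constraints. If each subfamily of the gradients of the active constraints has constant rank near that point, then the point has a KKT multiplier.

\begin{corollary}\label{cor:noSlater}
Assume the CRCQ at $\bar z$. Then $\bar z$ is a local solution of \eqref{eq:SLMFG} if and only if $(\bar z,\lambda)$ is a local solution of \eqref{eq:MPCC} for every vertex $\lambda$ of $\Lambda(\bar z)$.
\end{corollary}

\begin{proof}
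Necessity was noted at the start of this section. For sufficiency, let $z$ be a feasible point near $\bar z$. Since $\Act(z)\subset\Act(\bar z)$, the CRCQ also holds at $z$. Janin's theorem, applied to each problem \eqref{eq:follower} with $(x,y^{-i})$ fixed, gives $\Lambda(z)\ne\emptyset$. Use this in place of Lemma~\ref{lem:easy}(a) in the proof of Theorem~\ref{thm:main}.
\end{proof}

The corollary covers unbounded multiplier sets, as the next example shows.

\begin{example}
Let $x\in\R$, and let each follower minimize $y^i\in\R$ subject to $y^i-x\le0$ and $x-y^i\le0$. Slater's condition fails at every $x$. The gradients are constant, so the CRCQ holds. At a feasible point, each follower's multiplier set is the half-line $\{(t,1+t)\mid t\ge0\}$. For any $F$ and $X$, local optimality in \eqref{eq:SLMFG} is therefore decided by the single multiplier that assigns $(0,1)$ to every follower.
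\end{example}

The following example justifies our standing assumption that $g$ is continuous in $x$. Without it, Theorems~\ref{thm:all} and~\ref{thm:main} are both false.

\begin{example}\label{ex:cont}
Take $X=\R$ and $F(x,y)=x$. A single follower minimizes $xy$ subject to $y^2-h(x)\le0$, where $h(0)=1$ and $h(x)=0$ for $x\ne0$. The gradients $x$ and $2y$ are continuous. At $\bar z=(0,0)$ the constraint is inactive, so Slater's condition and the CRCQ hold, and $\Lambda(\bar z)=\{0\}$. For $x\ne0$ the follower must choose $y=0$, where no multiplier exists. Thus $F=0$ on the whole feasible set of \eqref{eq:MPCC}, and $(\bar z,0)$ solves that problem. However, $(x,0)$ is feasible for \eqref{eq:SLMFG} for every $x$, so $\bar z$ is not a local solution.
\end{example}

\section{Followers with shared constraints}\label{sec:shared}

Now let each $g^i_j$ depend on all of $z=(x,y)$, with the same convexity and continuity assumptions. A shared constraint is listed once for each follower subject to it, and each copy has its own multiplier. In \eqref{eq:SLMFG}, the set $\NEP(x)$ becomes the set of generalized Nash equilibria, that is, of profiles $y$ in which each $y^i$ minimizes $f^i(x,\cdot,y^{-i})$ subject to $g^i_j(x,\cdot,y^{-i})\le0$ for all $j$. The $i$th block of $A(z)$ has the columns $\nabla_{y^i}g^i_j(z)$, while \eqref{eq:Lambda}, \eqref{eq:MPCC} and Definition~\ref{def:CRCQ} are unchanged.

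\begin{theorem}\label{thm:shared}
In this setting, let $\bar z$ be a feasible point of \eqref{eq:SLMFG} at which the CRCQ holds. Then $\bar z$ is a local solution of \eqref{eq:SLMFG} if and only if $(\bar z,\lambda)$ is a local solution of \eqref{eq:MPCC} for every vertex $\lambda$ of $\Lambda(\bar z)$.
\end{theorem}

\begin{proof}
With $(x,y^{-i})$ fixed, follower $i$ still solves a convex $C^1$ program. Its KKT conditions therefore imply optimality, which gives necessity. As in Corollary~\ref{cor:noSlater}, Janin's theorem gives $\Lambda(z)\ne\emptyset$ for feasible $z$ near $\bar z$. The matrix $A(z)$ is still block diagonal, so \eqref{eq:rank} holds. Apart from these two facts and the hypothesis on the vertices, the proof of Theorem~\ref{thm:main} uses only the continuity of $A$, $b$ and $g$. It therefore gives sufficiency.
\end{proof}

In \cite[Section 3]{CTD}, shared constraints are handled by identifying the equilibria with the minimizers of the sum of the followers' objectives. We have avoided this identification because it fails in general, as Aussel, Salas and Schmidt also remark \cite[Section 1]{ASS}. It fails even for the separable objectives and jointly convex constraints considered in \cite{CTD}.

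\begin{example}
Let follower $i\in\{1,2\}$ minimize $(y^i-1)^2$ under the shared constraint $y^1+y^2\le1$. The profile $(1,0)$ is an equilibrium, and the sum of the objectives there is $1$. At the feasible profile $(\frac12,\frac12)$ the sum is only $\frac12$.
\end{example}

\end{document}
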